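# Robustly Safe Switched Affine Systems Have Min-Max Control Barrier Functions With a Dimension-Free Number of Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large a min-max control barrier function (CBF) must be for a continuous-time switched affine system. We consider systems with $m$ modes and coefficients of norm at most one, whose safe set is a union of $q$ polyhedra inside the unit ball. We prove that one min-max CBF for the undisturbed system certifies all states that can be kept safe with margin $\varepsilon$, using a number of convex components that depends only on $m$, $q$ and $\varepsilon$. This number is independent of the state dimension, and no stability is assumed. Next, we give a counterexample-guided tree search that runs in polynomial time for fixed $m$, $q$ and $\varepsilon$. It either returns a CBF or correctly reports that the initial polyhedron cannot be kept safe with margin $\varepsilon$. Our constants are towers of five exponentials. Finally, we show that two exponentials are unavoidable in the discrete-time theorem behind these results, and that no dimension-free bound holds for non-affine dynamics.

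## 1 Introduction

We study the size of safety certificates for switched affine systems $\dot x=A_lx+b_l$, in which the controller chooses the mode $l$. A control barrier function (CBF) [2] is positive on the unsafe states and has a zero sublevel set that the controller can keep invariant. Kamali, Berger and Sankaranarayanan [1] proposed to build CBFs for these systems from minima and maxima of affine functions. They search for CBFs with few pieces, one test point at a time, and take the union of the resulting invariant sets. This raises two questions. How many convex sets are needed to capture the states that can be kept safe? Can they be found at a cost that is not exponential in the dimension $n$?

In this paper, we address both questions for normalized systems with $m$ modes, a bounded safe set made of $q$ polyhedra, and a robustness margin $\varepsilon>0$.

1. All states that can be kept safe with margin $\varepsilon$ are certified by one min-max CBF with at most $N(m,q,\varepsilon)$ convex components, **whatever the dimension** (Theorem 2). Every mode may be unstable.
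2. For fixed $m,q,\varepsilon$, a tree search finds a CBF for any polyhedron of such states in **polynomial time** (Theorem 4).

The CBFs certify the undisturbed system. Unlike those in [1], their components need not be invariant individually, and Example 1 shows that this change is necessary. The constants are far too large for practical use. The results show instead that, for affine modes, the worst-case cost is governed by $m$, $q$ and the margin, and not exponentially by the dimension.

The proof rests on the following observation. Under affine dynamics, a disturbance proportional to the difference of two trajectories acts like a shift of the initial state. An adversary can keep adding such a difference, and a robust controller must answer with a mode sequence that shrinks it. Pigeonhole and Ramsey arguments select differences for which this answer is also safe without the disturbance. As a result, all robustly safe states can be steered into a bounded number of small balls.

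*Organization:* Section 2 states the problem. Section 3 defines the certificates and states the main theorem. Section 4 proves its discrete-time core, and Section 5 transfers it to continuous time. Section 6 presents the tree search, and Section 7 gives lower bounds.

### 1.1 Related Work

*Nonsmooth CBFs:* Minima and maxima of barrier functions were studied by Glotfelter et al. [3]. Unions of CBFs have since been synthesized and verified in [4–6]. The closest work is [1]. Its search fixes the number $k$ of pieces in advance and has an iteration bound exponential in $n^2k^2$. Its failure does not imply that the system cannot be kept safe.

*Converse Theorems and Complete Methods:* Robust safety is known to imply the existence of barrier certificates [7]. For switched systems, Li and Liu [8] give a method that is complete under a robust invariance condition and assumes no stability. It subdivides the state space into boxes, whose number can be exponential in $n$. Without a margin, even checking control invariance of a polytope is coNP-complete [9].

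*Dimension-Free Methods:* Le Corronc et al. [10] and Zamani et al. [11] avoid gridding by using mode sequences as symbolic states, which requires incremental stability. McEneaney's max-plus method [12] also assumes stable modes. For stabilization to the origin, finite-horizon value functions are control Lyapunov functions [13]. In each case, the given dynamics or the objective forces trajectories to converge. Safety imposes no such requirement, and to our knowledge no dimension-free bound was known for it without a stability assumption.

*Techniques:* Our notion of robust safety is that of a discriminating domain [14], and our value iteration is classical [15]. Covers by sets that mode sequences map back into the cover appear in [16]. The sampling lemma adapts control with a guide [17]. Our use of Ramsey's theorem is inspired by spreading models of Banach spaces [18]. The tree search follows the counterexample-guided pattern of [1, 19].

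### 1.2 Notation

We write $[m]=\{1,\dots,m\}$ and $\operatorname{co}$ for the convex hull. The symbol $\|\cdot\|$ denotes a norm on $\mathbb R^n$ and the norms it induces on matrices and linear functionals. Its closed unit ball is $\mathbb B$. The $k$-fold iterated exponential is $\exp^{(k)}$. The *$\omega$-label* of a real number $t$ is $\lfloor t/\omega\rfloor$, so numbers with equal labels differ by less than $\omega$.

## 2 Problem Statement

**Definition 1 (Normalized System).** A normalized switched affine system consists of modes $f_l(x)=A_lx+b_l$, $l\in[m]$, on $\mathbb R^n$ and an unsafe set $X_u=\{x\mid g(x)\ge0\}$, such that:

- **(A1)** The norm is a maximum of at most $r$ linear functions, and $\|A_l\|\le1$, $\|b_l\|\le1$ for all $l$.
- **(A2)** $g=\min_{\nu\in[q]}g_\nu$. Each $g_\nu$ is a 1-Lipschitz maximum of at most $r$ affine functions and satisfies $g_\nu(x)\ge\|x\|-1$.

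The bounds in (A1) fix the unit of time, and (A2) confines the safe set to $\mathbb B$. For example, consider the unit cube with an obstacle $\{x\mid \zeta_\nu^\top x\le\beta_\nu,\ \nu\in[q]\}$, where $\|\zeta_\nu\|_1=1$. We take $g_\nu(x)=\max\{\|x\|_\infty-1,\ \beta_\nu-\zeta_\nu^\top x\}$ and $r=2n+1$.

**Definition 2 (Safety With a Margin).** A set $K$ is *safe with margin $\varepsilon$* if $g\le-\varepsilon$ on $K$ and, for every $x\in K$ and every constant $\xi\in\varepsilon\mathbb B$, the inclusion
$$\dot y\in\operatorname{co}\{f_l(y)\mid l\in[m]\}+\xi,\qquad y(0)=x,$$
has a solution that stays in $K$ for all $t\ge0$. The union $\Omega_\varepsilon$ of all such sets is itself safe with margin $\varepsilon$.

Suppose a causal controller keeps $g\le-\varepsilon$ against all disturbances bounded by $\varepsilon$. Then every state it visits lies in $\Omega_\varepsilon$, because the disturbance may be held constant from any time on. Since $\Omega_\varepsilon$ grows as $\varepsilon$ decreases, we assume $1/\varepsilon\in\mathbb N$. Our goal is a small CBF that is negative on $\Omega_\varepsilon$.

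**Example 1.** Take $n=2$, the norm $\|\cdot\|_\infty$, and
$$A_{1,2}=\tfrac12\begin{bmatrix}\pm1&-1\\1&\pm1\end{bmatrix},\qquad b_{1,2}=0,\qquad g(x)=\max\{\|x\|_\infty-1,\ \tfrac14-\|x\|_\infty\}.$$
On the Euclidean circle of radius $1/2$, we have $g\le-1/10$, and the controller can produce any radial speed in $[-1/4,1/4]$. So the circle lies in $\Omega_{1/10}$.

Every nonzero undisturbed trajectory turns at angular speed $1/2$, so any convex set containing it contains the unsafe origin. Also, every half-space meets $X_u$. Hence no single maximum or minimum of affine functions is a CBF with a nonempty sublevel set, and unions of such CBFs certify nothing.

## 3 Min-Max Control Barrier Certificates

We impose the decrease condition of [1] on a component only where that component attains the minimum. In return, each component uses one fixed mode.

**Definition 3 (Min-Max CBF).** Let
$$B(x)=\min_{j\in[N]}B_j(x),\qquad B_j(x)=\max_{i\in[k]}\ (c_{ji}^\top x-d_{ji}),$$
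where each *component* $B_j$ carries a mode $l_j$. We call $B$ a min-max CBF for an initial set $X_0$ if, for some $\lambda>0$:

- **(C1)** $B<0$ on $X_0$.
- **(C2)** $B>0$ on $X_u$.
- **(C3)** Whenever $B(x)=B_j(x)=c_{ji}^\top x-d_{ji}\le0$, we have $c_{ji}^\top f_{l_j}(x)<-\lambda B(x)$.

### 3.1 Switching Feedback Law and Soundness

At each sampling time, the controller picks any $j$ with $B_j(x)=B(x)$ and holds mode $l_j$ until the next sample.

**Theorem 1.** Let $B$ be a min-max CBF for a normalized system. For every sufficiently small sampling period, each closed-loop trajectory with $B(x(0))\le0$ satisfies $B(x(t))\le e^{-\lambda t}B(x(0))$ for all $t\ge0$. In particular, it avoids $X_u$.

*Proof.* The set $K_j=\{x\mid B(x)=B_j(x)\le0\}$ is compact by (C2) and (A2). Let $O_j$ be the set of points at which every active piece of $B_j$ satisfies $c_{ji}^\top f_{l_j}(x)<-\lambda B_j(x)$. It is open, because inactive pieces remain inactive nearby, and it contains $K_j$ by (C3).

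Hence there is $t_0>0$ such that, for each $j$, trajectories of mode $l_j$ starting in $K_j$ remain in $O_j$ for time $t_0$. During this time,
$$B(x(t))\le B_j(x(t))\le e^{-\lambda t}B_j(x(0))=e^{-\lambda t}B(x(0)).$$
Iterating gives the claim for every period at most $t_0$. ∎

### 3.2 A Dimension-Free Converse

**Theorem 2.** For all $m,q,\varepsilon$ there are integers $N$ and $W$, independent of $n$ and $r$, with the following property. Every normalized system has a min-max CBF for $X_0=\Omega_\varepsilon$ with at most $N$ components. Each component is an average of $W$ maxima of at most $Wr$ affine functions, so it has at most $(Wr)^W$ pieces. One can take
$$N\le\exp^{(5)}\!\big(O(m\varepsilon^{-5}\log(2mq))\big),\qquad W\le\exp\big(O(m\varepsilon^{-5})\big).$$

The proof occupies Sections 4 and 5.

## 4 Invariant Covers in Discrete Time

In this section, the norm is arbitrary.

**Definition 4 (Guarded System).** A guarded system has a finite alphabet $\mathcal A$. Each letter $a$ has an affine map $\varphi_a:\mathbb R^n\to\mathbb R^n$, whose linear part has norm at most $2$, and a convex 1-Lipschitz *guard* $g_a$ with $g_a(x)\ge\|x\|-1$. A set $S$ is *$\delta$-safe* if each $x\in S$ has a letter $a$ with
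$$g_a(x)\le-\delta\quad\text{and}\quad\varphi_a(x)+\delta\mathbb B\subseteq S.$$

For a word $w=a_1\cdots a_t$, put $\varphi_w=\varphi_{a_t}\circ\dots\circ\varphi_{a_1}$. The word is *admissible from $x$* if $g_{a_s}(\varphi_{a_1\cdots a_{s-1}}(x))<0$ for all $s\in[t]$.

Fix $\delta$ with $1/\delta\in\mathbb N$. Let $\alpha=\max\{2,|\mathcal A|\}$ and $T=10/\delta^2$.

**Definition 5 (Invariant Cover).** The *funnel* of a pair $(w,y)\in\mathcal A^{2T}\times\mathbb R^n$ is the convex set
$$P(w,y)=\{x\mid w\text{ is admissible from }x,\ \ \|\varphi_w(x)-y\|<\delta/2\}.$$
A finite set $\mathcal C$ of such pairs is an *invariant cover* of $X$ if the union of its funnels contains $X$ and every ball $y+\delta\mathbb B$ with $(w,y)\in\mathcal C$.

From any point in a funnel of an invariant cover, we can concatenate admissible words forever.

We use the following constants, which depend only on $\alpha$ and $\delta$:
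$$\chi=(2^{T+4}/\delta+1)^{4\alpha^{T+2}},\qquad M_1=3\cdot\chi!,\qquad \eta=\frac{\delta}{2M_1},$$
$$L=\alpha^{2M_1T+T+3},\qquad \Gamma=\frac{2LT}{\eta}+1,\qquad M_2=\alpha^T\Gamma^{L+L^2}+1.$$
The numbers $\chi$, $M_1$, $L$ and $M_2$ are bounded by $\exp^{(k)}(O(T\log\alpha))$ with $k=2,3,4,5$, respectively.

**Theorem 3.** In every dimension and for every norm, each $\delta$-safe set of a guarded system has an invariant cover with at most $\alpha^{2T}M_2$ pairs.

### 4.1 Value Functions and Witnesses

Define the finite-horizon values of the safety game by $J_0=\min_ag_a$ and
$$\hat J_t(x)=\max_{\|\xi\|\le\delta}J_t(x+\xi),\qquad J_{t+1}(x)=\min_{a}\max\{g_a(x),\ \hat J_t(\varphi_a(x))\}.\tag{1}$$
These functions are continuous. By induction,
$$\|x\|-1\le J_0(x)\le J_t(x)\le J_{t+1}(x),\qquad J_t\le\hat J_t,$$
and $J_t\le-\delta$ on every $\delta$-safe set.

The functions $J_t$ need not be convex, but they retain a form of the subgradient inequality. We say that $\psi:\mathbb R^n\to\mathbb R$ has *width* $k$ if at each $x$ there are at most $k$ linear functionals $\ell$, each of norm at most $k$, such that
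$$\psi(x+v)\ge\psi(x)-\max_\ell|\ell(v)|\qquad\text{for all }v\in\mathbb R^n.\tag{2}$$
We call these functionals the *witnesses* of $\psi$ at $x$. A function of width $k$ is $k$-Lipschitz. A convex $k$-Lipschitz function with $k\ge1$ has width $k$, with a subgradient as its only witness.

**Lemma 1.** The functions $J_t$ and $\hat J_t$ have width $\alpha^{t+1}$, and $\hat J_t\circ\varphi_w$ has width $\alpha^{t+1+|w|}$.

*Proof.* Each guard has width $1$. For a maximum, including the maximum over $\xi$ in (1), take the witnesses of a function attaining it at $x$. For a minimum of at most $\alpha$ functions, take all their witnesses, which multiplies their number by at most $\alpha$. Composition with $\varphi_a$ preserves the number of witnesses and at most doubles their norms. Since $\alpha\ge2$, the claim follows by induction. ∎

### 4.2 Moving the Initial State

Let
$$\mathcal F=\{g_a\circ\varphi_w\mid a\in\mathcal A,\ 0\le|w|\le T\}.$$
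This family has at most $\alpha^{T+2}$ members, each convex and $2^T$-Lipschitz. We say that $z$ *dominates* $y$ if $\psi(z)\ge\psi(y)-\delta/4$ for all $\psi\in\mathcal F$. Thus a word that is safe with enough slack from $z$ is also safe from $y$.

The next lemma uses the disturbance to move the initial state along a path $z_1,\dots,z_T$ while the word is being played.

**Lemma 2 (Transport).** Let $Y\subseteq\mathbb R^n$, and let each of $z_1,\dots,z_T$ dominate every point of $Y$. Suppose that each increment $z_{s+1}-z_s$ has the form $\frac\delta2(y-y')$ with $y,y'\in Y$. If $J_{t+T}(z_1)\le\rho\le-\delta/2$, then some word $w\in\mathcal A^T$ is admissible from every point of $Y$, maps $Y\cup\{z_T\}$ into $\mathbb B$, and satisfies
$$\hat J_t(\varphi_w(z_T))\le\rho.$$

*Proof.* We construct prefixes $w_s=a_1\cdots a_s$, starting from the empty word $w_0$. Assume that
$$J_{t+T-s+1}(\varphi_{w_{s-1}}(z_s))\le\rho,\tag{3}$$
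which holds for $s=1$. By (1), there is a letter $a_s$ with
$$g_{a_s}(\varphi_{w_{s-1}}(z_s))\le\rho,\qquad \hat J_{t+T-s}(\varphi_{w_s}(z_s))\le\rho.\tag{4}$$
The first inequality and domination give $g_{a_s}(\varphi_{w_{s-1}}(y))\le\rho+\delta/4<0$ for all $y\in Y$. So $w_s$ is admissible from every point of $Y$.

The second inequality implies $J_0(\varphi_{w_s}(z_s))\le\rho$, so $g_a(\varphi_{w_s}(z_s))\le\rho$ for some letter $a$. By domination, $g_a(\varphi_{w_s}(y))<0$ for all $y\in Y$. Hence $\varphi_{w_s}$ maps $Y\cup\{z_s\}$ into $\mathbb B$.

If $s=T$, we are done. Otherwise, since $\varphi_{w_s}$ is affine,
$$\|\varphi_{w_s}(z_{s+1})-\varphi_{w_s}(z_s)\|=\tfrac\delta2\|\varphi_{w_s}(y)-\varphi_{w_s}(y')\|\le\delta.$$
The second inequality in (4) now gives (3) for $s+1$. ∎

### 4.3 A Recurrent Set of Bounded Horizon

**Lemma 3 (Recurrence).** There are an integer $H\le2M_1T$ and a level $\rho\in[-\delta,-\delta/2]$ with the following property. From every point $x$ of
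$$Z=\{x\mid J_H(x)\le\rho\},$$
some admissible word $u\in\mathcal A^T$ achieves $J_{H+T}(\varphi_u(x))\le\rho-\eta$.

*Proof.* For $k\in[M_1]$, put $H_k=2kT$ and $\rho_k=-\delta/2-k\eta\in[-\delta,-\delta/2]$. Suppose that every pair $(H_k,\rho_k)$ fails, and let $x_k$ be a point at which it fails. Then $J_{H_k}(x_k)\le\rho_k$, so $x_k\in\mathbb B$. For $\psi\in\mathcal F$, fix a subgradient $\ell_{\psi,k}$ of $\psi$ at $x_k$.

Color each pair $i<j$ by the $(\delta/8)$-labels of
$$\psi(x_i),\quad\psi(x_j),\quad\ell_{\psi,i}(x_j),\quad\ell_{\psi,j}(x_i)\qquad(\psi\in\mathcal F).$$
Each entry ranges over a fixed interval of length $2^{T+1}$, so there are at most $\chi$ colors. Every $\chi$-coloring of the edges of the complete graph on $3\cdot\chi!$ vertices contains a monochromatic triangle [20]. Let $i<j<k$ be one, and put $Y=\{x_i,x_j,x_k\}$. Comparing its edges gives, for every $\psi\in\mathcal F$:

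- (a) the values of $\psi$ on $Y$ have the same label;
- (b) $|\ell_{\psi,k}(x_i-x_j)|\le\delta/8$, from the edges $(i,k)$ and $(j,k)$;
- (c) $|\ell_{\psi,i}(x_k-x_j)|\le\delta/8$, from the edges $(i,j)$ and $(i,k)$.

Consider the path made of the two segments
$$x_k\ \longrightarrow\ x_k+x_i-x_j\ \longrightarrow\ x_i.$$
A point of the first segment is $z=x_k+\sigma(x_i-x_j)$ with $\sigma\in[0,1]$. By (b), it satisfies $\psi(z)\ge\psi(x_k)-\delta/8$. A point of the second is $z=x_i+\sigma(x_k-x_j)$ with $\sigma\in[0,1]$. By (c), it satisfies $\psi(z)\ge\psi(x_i)-\delta/8$. By (a), every point of the path therefore dominates every point of $Y$.

Traverse each segment in $2/\delta$ equal steps, and then remain at $x_i$. Since $T\ge1+4/\delta$, this gives points $z_1=x_k,\dots,z_T=x_i$ as in Lemma 2. Moreover, $k>i$ implies
$$J_{H_i+2T}(x_k)\le J_{H_k}(x_k)\le\rho_k\le\rho_i-\eta.$$
Lemma 2, with $t=H_i+T$, yields a word $u$ that is admissible from $x_i$ and satisfies $J_{H_i+T}(\varphi_u(x_i))\le\rho_i-\eta$. This contradicts the choice of $x_i$. ∎

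We fix $H$, $\rho$ and $Z$ from now on. The set $Z$ contains every $\delta$-safe set, since $\rho\ge-\delta$.

**Remark 1.** The word $u$ leads back into $Z$, and $Z$ contains $\{J_{2M_1T}\le-\delta\}$. Thus robust safety over a dimension-free horizon already implies that the undisturbed system can be kept safe forever.

### 4.4 Merging Trajectories

For $x\in Z$, define the set of *good words*
$$\mathcal G(x)=\{w\in\mathcal A^{2T}\mid\varphi_w(x)+\delta\mathbb B\subseteq Z\}.$$

**Lemma 4 (Merging).** For any $x_1,\dots,x_{M_2}\in Z$, not necessarily distinct, there are $i<j$ and $w\in\mathcal G(x_i)$ such that $x_j\in P(w,\varphi_w(x_i))$.

*Proof.* Let $u_i$ be the word that Lemma 3 provides for $x_i$, and put $y_i=\varphi_{u_i}(x_i)$. Then $J_{H+T}(y_i)\le\rho-\eta$, so $y_i\in\mathbb B$. Let
$$\mathcal F'=\mathcal F\cup\{\hat J_H\circ\varphi_v\mid v\in\mathcal A^T\},\qquad\omega=\eta/T.$$
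The family $\mathcal F'$ has at most $L$ members, each of width $L$ by Lemma 1. An $L$-Lipschitz function takes at most $\Gamma$ different $\omega$-labels on $\mathbb B$.

Classify the indices $i$ by the word $u_i$ and by the $\omega$-labels of $\psi(y_i)$ for $\psi\in\mathcal F'$. There are at most $\alpha^T\Gamma^L$ classes, so one class has more than $\Gamma^{L^2}$ indices. Let $u$ be its common word, and fix an index $k$ in it.

The members of $\mathcal F'$ have at most $L^2$ witnesses at $y_k$ in total. So the class contains indices $i<j$ such that $|\ell(y_j-y_i)|\le\omega$ for all these witnesses $\ell$. Put $Y=\{y_i,y_j,y_k\}$ and
$$z_s=y_k+(s-1)\tfrac\delta2(y_j-y_i),\qquad s\in[T].$$
By (2), for all $\psi\in\mathcal F'$ and $y\in Y$,
$$\psi(z_s)\ge\psi(y_k)-(T-1)\omega\ge\psi(y)-\eta.\tag{5}$$
Since $\eta\le\delta/4$, each $z_s$ dominates every point of $Y$. Apply Lemma 2 with $t=H$ and level $\rho-\eta$. It gives a word $v\in\mathcal A^T$ that is admissible from every point of $Y$ and satisfies $\hat J_H(\varphi_v(z_T))\le\rho-\eta$.

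Let $w=uv$, which is admissible from $x_j$. Applying (5) to $\psi=\hat J_H\circ\varphi_v$ gives $\hat J_H(\varphi_v(y_i))\le\rho$. This says that $w\in\mathcal G(x_i)$.

Finally, $\varphi_v(z_T)$ and $\varphi_v(y_k)$ lie in $\mathbb B$, so
$$(T-1)\tfrac\delta2\,\|\varphi_w(x_j)-\varphi_w(x_i)\|=\|\varphi_v(z_T)-\varphi_v(y_k)\|\le2.$$
As $T-1\ge9/\delta^2$, we obtain $\|\varphi_w(x_j)-\varphi_w(x_i)\|\le4\delta/9<\delta/2$. ∎

*Proof of Theorem 3.* Start with $\mathcal C=\emptyset$. While some $x\in Z$ lies in no funnel of $\mathcal C$, add the pairs $(w,\varphi_w(x))$ for all $w\in\mathcal G(x)$. By Lemma 4, fewer than $M_2$ points are selected. When the process stops, the funnels cover $Z$. The set $Z$ contains the given $\delta$-safe set and, by the definition of $\mathcal G$, every ball of $\mathcal C$. ∎

## 5 From Covers to Min-Max Barriers

We return to a normalized continuous-time system. Define, in this order,
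$$\tau=\frac{\varepsilon}{32},\quad\delta=\frac{\tau\varepsilon}{2},\quad p=\frac{8m}{\varepsilon},\quad h=\frac\tau p,\quad T=\frac{10}{\delta^2},\quad D=2Tp,$$
$$\theta=2^{-D-2}\delta,\qquad W=\frac{48}{\theta},\qquad Q=W^2,\qquad\Delta=\frac hQ.$$
These numbers depend only on $m$ and $\varepsilon$.

Let $E_l(x)=x+\Delta f_l(x)$ be an Euler step. Let $F_l=E_l^Q$, which we call a *slot* of duration $h$.

Suppose that $\Phi$ is a composition of $k$ Euler steps with $k\Delta\le1/2$. By (A1), its linear part has norm at most $(1+\Delta)^k\le2$, and
$$\|\Phi(x)-x\|\le\big((1+\Delta)^k-1\big)(\|x\|+1)\le2k\Delta(\|x\|+1).\tag{6}$$

### 5.1 The Sampled System

The *sampled system* is the guarded system with letters $a=(l_1,\dots,l_p;\nu)\in[m]^p\times[q]$, where
$$\varphi_a=F_{l_p}\circ\dots\circ F_{l_1},\qquad g_a=g_\nu+\varepsilon/2.$$

**Lemma 5.** The set $S=\Omega_\varepsilon+2\delta\mathbb B$ is $\delta$-safe for the sampled system.

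*Proof.* Write $x\in S$ as $x=y_0+\tau\xi$, with $y_0\in\Omega_\varepsilon$ and $\|\xi\|\le\varepsilon$. Choose $\nu$ with $g_\nu(y_0)\le-\varepsilon$. Then $g_\nu(x)+\varepsilon/2\le-\varepsilon/2+2\delta\le-\delta$, and in particular $x\in\mathbb B$.

Let $y(\cdot)$ be a solution from $y_0$, with disturbance $\xi$, that stays in $\Omega_\varepsilon$. Its speed is at most $3$. So on $[0,\tau]$, its velocity is within $3\tau$ of the convex set $\operatorname{co}\{f_l(y_0)\}+\xi$. Integrating, we find convex weights $\mu_l$ with
$$\Big\|y(\tau)-x-\tau\sum_l\mu_lf_l(y_0)\Big\|\le3\tau^2.$$

Choose integers $p_l\ge0$ with sum $p$ and $|p_l-p\mu_l|\le1$. Let $a$ be a letter with index $\nu$ that uses mode $l$ in exactly $p_l$ slots. By (6), its Euler iterates from $x$ stay within $4\tau$ of $x$, and hence within $5\tau$ of $y_0$. Therefore
$$\Big\|\varphi_a(x)-x-\tau\sum_l\frac{p_l}{p}f_l(y_0)\Big\|\le5\tau^2.$$
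Since $\|f_l(y_0)\|\le2$, we get $\|\varphi_a(x)-y(\tau)\|\le8\tau^2+2m\tau/p=\delta$. Thus $\varphi_a(x)+\delta\mathbb B\subseteq S$. ∎

### 5.2 A Barrier at the Sampling Times

**Lemma 6.** Let $\mathcal C\ne\emptyset$ be an invariant cover of $X_0$ for the sampled system. There are $D|\mathcal C|$ functions $V_j$, each a 1-Lipschitz maximum of at most $(D+1)r$ affine functions, whose minimum $V$ satisfies:

1. $V\ge g+\varepsilon/4$;
2. $V\le0$ on $X_0$;
3. if $V(x)\le\theta$, then $V(F_l(x))\le0$ for some mode $l$.

*Proof.* Fix $(w,y)\in\mathcal C$. The word $w$ consists of $D$ slots, which we number $0,\dots,D-1$. Let $l_s$ be the mode of slot $s$, and let $\nu_s$ be the index of the letter containing it. Define
$$U_D(x)=\|x-y\|-\delta,\qquad U_s(x)=\max\Big\{g_{\nu_s}(x)+\frac\varepsilon4,\ \frac12U_{s+1}(F_{l_s}(x))+\theta\Big\}.$$
The functions $V_j$ are the $U_s$ with $0\le s<D$, taken over all pairs in $\mathcal C$. Their form and property 1 are immediate. They are 1-Lipschitz because each $F_l$ is 2-Lipschitz.

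We claim that $U_0\le0$ on $P(w,y)$. Let $x_0\in P(w,y)$ and $x_{s+1}=F_{l_s}(x_s)$. At the start of each letter, admissibility gives $g_\nu<-\varepsilon/2$. During the letter, the state moves by at most $4\tau=\varepsilon/8$, by (6). So
$$g_{\nu_s}(x_s)+\varepsilon/4\le-\varepsilon/8\le-\delta/2\qquad\text{for all }s<D.$$
Also $U_D(x_D)\le-\delta/2$. Backward induction gives $U_s(x_s)\le2\theta-2^{s-D-1}\delta$, and the right side vanishes at $s=0$. This proves the claim, and with it property 2.

If $U_s(x)\le\theta$, then $U_{s+1}(F_{l_s}(x))\le0$. For $s<D-1$, this gives property 3. For $s=D-1$, it says that $F_{l_s}(x)\in y+\delta\mathbb B$. This point lies in some funnel of $\mathcal C$, so property 3 follows from the claim. ∎

### 5.3 Enforcing the Decrease Condition

Condition (C3) must also hold at the corners of each component. We achieve this by averaging over a window of $W$ Euler steps. For each $j$, each $l\in[m]$ and each $s\in\{0,\dots,Q\}$, define a component with mode $l$ by
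$$B_{j,l,s}(x)=\frac1W\sum_{k=s}^{s+W-1}V_j(E_l^k(x))+\frac{\theta s}{4Q}-\frac\theta2.\tag{7}$$

**Proposition 1.** Under the hypothesis of Lemma 6, $B=\min_{j,l,s}B_{j,l,s}$ is a min-max CBF for $X_0$ with $\lambda=W$.

*Proof.* Given $x$, $j$ and $l$, write $v_k=V_j(E_l^k(x))$. Only indices $k\le2Q$ occur below.

**(C2).** Suppose $B_{j,l,s}(x)\le0$. Then $v_k\le\theta/2$ for some $k\le2Q$. By Lemma 6, the point $x'=E_l^k(x)$ satisfies $g(x')\le\theta/2-\varepsilon/4<0$, so $x'\in\mathbb B$. By (6),
$$\|x'-x\|\le4h(\|x\|+1)\le4h(2+\|x'-x\|).$$
Hence $\|x'-x\|\le16h\le\varepsilon/16$. As $\theta/2\le\varepsilon/16$, we get $g(x)\le-\varepsilon/8$. Thus $x\notin X_u$, and $x\in\mathbb B$.

For any $x\in\mathbb B$, (6) keeps the iterates $E_l^k(x)$, $k\le2Q$, in $2\mathbb B$, where $\|f_l\|\le3$. Therefore
$$|v_{k+1}-v_k|\le3\Delta,\qquad\Big|\frac1W\sum_{k=s}^{s+W-1}v_k-v_s\Big|\le3W\Delta\le\frac\theta{16}.\tag{8}$$

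**(C1).** If $x\in X_0$, then $V_j(x)\le0$ for some $j$, and $x\in\mathbb B$. By (8), $B_{j,l,0}(x)\le\theta/16-\theta/2<0$.

**(C3).** Let $B(x)=B_{j,l,s}(x)\le0$, and let $c$ be the gradient of a piece of $B_{j,l,s}$ that is active at $x$. This piece lies below $B_{j,l,s}$ everywhere, so
$$\Delta\,c^\top f_l(x)\le B_{j,l,s}(E_l(x))-B_{j,l,s}(x)=\frac{v_{s+W}-v_s}{W}.\tag{9}$$

*Case 1: $s\ge1$.* Since $B_{j,l,s}(x)\le B_{j,l,s-1}(x)$, we have
$$\frac{v_{s+W-1}-v_{s-1}}{W}\le-\frac{\theta}{4Q}.$$
By (8), the right side of (9) exceeds the left side of this inequality by at most $6\Delta/W$. Dividing by $\Delta$ and using $Q\Delta=h\le1$ gives
$$c^\top f_l(x)\le-\frac{\theta}{4h}+\frac6W\le-\frac\theta8<0\le-\lambda B(x).$$

*Case 2: $s=0$.* By (8), $V_j(x)\le\theta/2+\theta/16\le\theta$. Lemma 6 gives $j'$ and $l'$ with $V_{j'}(E_{l'}^Q(x))\le0$. Using (8) again,
$$B(x)\le B_{j',l',Q}(x)\le\frac\theta{16}+\frac\theta4-\frac\theta2=-\frac{3\theta}{16}.$$
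Thus $-\lambda B(x)\ge9$, while (8) and (9) give $c^\top f_l(x)\le3$. ∎

*Proof of Theorem 2.* If $\Omega_\varepsilon=\emptyset$, take $B\equiv1$. Otherwise, Lemma 5 and Theorem 3 give an invariant cover of $\Omega_\varepsilon$ with at most $\alpha^{2T}M_2$ pairs, where $\alpha=\max\{2,qm^p\}$. Proposition 1 turns it into a CBF with at most
$$N=m(Q+1)D\,\alpha^{2T}M_2$$
components. They have the stated form by (7), since $D+1\le W$. The size estimates follow from $T=O(\varepsilon^{-4})$ and $p=8m/\varepsilon$. ∎

## 6 Tree Search Algorithm

The proof of Theorem 3 selects points of $Z$ and uses their good words. The algorithm below never computes $Z$. It obtains the points from a verifier and branches over the possible sets of good words.

**Definition 6 (CBF Synthesis Problem).**

- *Inputs:* A normalized system with rational data, including the terms of the norm and of each $g_\nu$; a polyhedron $X_0\ne\emptyset$ given by rational inequalities; and a margin $\varepsilon$.
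- *Output:* A min-max CBF for $X_0$, or FAIL. The output FAIL is allowed only if $X_0\not\subseteq\Omega_\varepsilon$.

**Algorithm 1 (Tree Search).** Each node $\beta$ stores a set $\mathcal C(\beta)$ of pairs for the sampled system.

1. Create a root of depth $0$ with $\mathcal C=\emptyset$.
2. While there is an unexplored node $\beta$, mark it as explored and call the verifier on $\mathcal C(\beta)$.
   - If $\mathcal C(\beta)$ is an invariant cover of $X_0$, return the CBF of Proposition 1.
   - Otherwise, let $x$ be the verifier's counterexample. If $\beta$ has depth less than $M_2$, create one child for each $\mathcal W\subseteq\mathcal A^{2T}$, storing $\mathcal C(\beta)\cup\{(w,\varphi_w(x))\mid w\in\mathcal W\}$.
3. Return FAIL.

**Verifier:** A counterexample is a point that lies in $X_0$ or in a ball of $\mathcal C$, but in no funnel. Each funnel is defined by at most $(2T+1)r$ strict linear inequalities. The verifier chooses $X_0$ or one of the balls, negates one inequality of each funnel, and tests feasibility. Trying all choices takes at most
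$$(|\mathcal C|+1)\big((2T+1)r\big)^{|\mathcal C|}\tag{10}$$
linear programs. They are all infeasible exactly when $\mathcal C$ is an invariant cover of $X_0$.

**Theorem 4.** Algorithm 1 solves the CBF synthesis problem. Its number of verifier calls is bounded by a function of $m,q,\varepsilon$ alone. For fixed $m,q,\varepsilon$, it runs in time polynomial in the bit length of the input. The degree of the polynomial depends on these three parameters.

*Proof.* Any returned function is a CBF by Proposition 1.

*Completeness.* Suppose $X_0\subseteq\Omega_\varepsilon$. Then $X_0\subseteq Z$ by Lemma 5. Follow the branch that chooses $\mathcal W=\mathcal G(x)$ at each counterexample $x$. Along this branch, all balls lie in $Z$, so all counterexamples lie in $Z$. Each counterexample avoids the funnels created from earlier ones. By Lemma 4, there are fewer than $M_2$ counterexamples. The branch therefore reaches an invariant cover within the depth limit, and the algorithm does not return FAIL.

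*Complexity.* The tree has depth at most $M_2$ and branching at most $2^{\alpha^{2T}}$. Each node stores at most $\alpha^{2T}M_2$ pairs. These bounds depend only on $m,q,\varepsilon$, so (10) is polynomial in $r$.

Each $\varphi_w$ is a composition of at most $DQ$ rational Euler steps, and thus has polynomial bit length. A feasible rational linear program has a solution of polynomial bit length that can be found in polynomial time [21]. Bit lengths therefore grow polynomially at each of the boundedly many levels of the tree. Finally, the CBF has boundedly many components, each with at most $(Wr)^W$ pieces, so it can be written out in polynomial time. ∎

## 7 Lower Bounds

The first example shows that the bound in Theorem 3 must be at least doubly exponential in $1/\delta$.

**Example 2 (Eight Letters).** Let $k\ge1$ and $\delta=1/(32(k+1))$. The state is $(x,z)\in\mathbb R^{2^k}\times\mathbb R$ with the maximum norm, and the indices of $x$ are taken modulo $2^k$. Each guard is the maximum of $\|(x,z)\|_\infty-1$ and the terms listed below.

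| Letter | Guard terms | New $x_i$ | New $z$ |
|---|---|---|---|
| $\mathrm{scan}_\pm$ | $\frac14\mp x_0,\ \ z-3\delta$ | $x_{i+1}$ | $0$ |
| $\mathrm{pick}_b$, $b\in\{0,1\}$ | none | $x_{2i+b}$ | $z+4\delta$ |
| $\mathrm{exit}_v$, $v\in\{\pm\frac38,\pm\frac58\}$ | $\lvert x_0-v\rvert-\frac1{16}$ | $v$ | $0$ |

**Proposition 2.** In Example 2, the set $X=\{\pm\frac12\}^{2^k}\times\{0\}$ lies in a $\delta$-safe set. Every invariant cover of $X$ has at least $2^{2^k}$ pairs, where $k=1/(32\delta)-1$.

*Proof.* Start in $X$, with a disturbance of norm at most $\delta$ after each step. While every $|x_i|$ lies in $[3/8,5/8]$, play the scan letter with the sign of $x_0$. When this first fails, some coordinate is within $\delta$ of a value $v\in\{\pm\frac38,\pm\frac58\}$. Then play the $k$ pick letters given by the binary digits of its index, least significant first. This moves that coordinate to position $0$, with
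$$|x_0-v|\le(k+1)\delta=1/32.$$
Now play $\mathrm{exit}_v$ forever. Throughout, $|z|\le5/32$ and $|x_i|\le21/32$, and every guard used is at most $-\delta$. So the states visited by this strategy form a $\delta$-safe set.

Next, start without disturbance from the midpoint of two distinct points of $X$. Its $x$-coordinates lie in $\{0,\pm\frac12\}$, and at least one is $0$. Scans and picks keep the coordinates in this set, so no exit is ever admissible. Repeated scans bring a zero to position $0$, where scanning becomes inadmissible. After one pick, $z\ge4\delta$, so only picks remain, and they drive $z$ above $1$. Hence no infinite word is admissible from the midpoint.

Funnels are convex, and every point in a funnel of an invariant cover has an infinite admissible word. So each funnel contains at most one point of $X$. ∎

The dependence on the alphabet is also necessary. Fix $\delta=1/32$, delete the pick letters, and supply four exit letters for each of the $n-1$ coordinates of $x$. The same proof gives a lower bound of $2^{n-1}$ pairs with $4n-2$ letters.

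The last example shows that Theorem 2 needs affine modes.

**Example 3 (One Non-Affine Mode).** Let $\operatorname{sat}$ clip its argument to $[-\frac12,\frac12]$. Take $g(x,z)=\|(x,z)\|_\infty-1$ and
$$\dot x_i=\operatorname{sat}(2x_i)-x_i\quad(i\in[n-1]),\qquad\dot z=-z+8\max_i\max\{0,\tfrac14-|x_i|\}.$$
The vector field is 9-Lipschitz in every dimension. The set $\{\frac14\le|x_i|\le\frac34\text{ for all }i,\ |z|\le\frac14\}$ is safe with margin $1/4$, and it contains the points $\{\pm\frac12\}^{n-1}\times\{0\}$.

From the midpoint of two distinct such points, some $x_i$ remains $0$. Then $z\to2$, so the trajectory is unsafe. A safe invariant union of convex sets that contains these points therefore has at least $2^{n-1}$ members.

## 8 Conclusion

We have shown that, for normalized switched affine systems with bounded safe sets, the number of convex components needed in a min-max CBF is bounded independently of the dimension. The bound depends only on the number of modes, the number of convex parts of the safe set, and the margin. When these are fixed, counterexample-guided synthesis is complete and takes polynomial time, with no stability assumption.

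Several questions remain. In discrete time, the worst-case size of an invariant cover lies between two and five exponentials in a power of $1/\delta$, and we have not transferred this lower bound to continuous time. We do not know whether the degree of the running time can be made independent of the margin, or what holds for unbounded safe sets.

## References

[1] S. Kamali, G. O. Berger, S. Sankaranarayanan. Synthesizing min-max control barrier functions for switched affine systems. arXiv:2506.10296, 2025.

[2] A. D. Ames, S. Coogan, M. Egerstedt, G. Notomista, K. Sreenath, P. Tabuada. Control barrier functions: Theory and applications. *European Control Conference*, 2019.

[3] P. Glotfelter, J. Cortés, M. Egerstedt. Nonsmooth barrier functions with applications to multi-robot systems. *IEEE Control Systems Letters*, 1, 2017.

[4] R. Wajid, S. Sankaranarayanan. Successive control barrier functions for nonlinear systems. *Hybrid Systems: Computation and Control*, 2025.

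[5] P. Ong, D. E. J. van Wijk, M. de Sa, J. W. Burdick, A. D. Ames. SafeSpace: Aggregating safe sets from backup control barrier functions under input constraints. arXiv:2604.03536, 2026.

[6] C. Jiang, A. Clark. Verification framework for the union of control barrier functions. arXiv:2606.07892, 2026.

[7] S. Ratschan. Converse theorems for safety and barrier certificates. *IEEE Transactions on Automatic Control*, 63, 2018.

[8] Y. Li, J. Liu. Invariance control synthesis for switched systems: An interval analysis approach. arXiv:1608.08683, 2016.

[9] M. E. Villanueva, B. Houska. Verifying control invariance of H-polytopes is coNP-complete. arXiv:2610.36773, 2026.

[10] E. Le Corronc, A. Girard, G. Gössler. Mode sequences as symbolic states in abstractions of incrementally stable switched systems. *IEEE Conference on Decision and Control*, 2013.

[11] M. Zamani, A. Abate, A. Girard. Symbolic models for stochastic switched systems: A discretization and a discretization-free approach. *Automatica*, 55, 2015.

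[12] W. M. McEneaney. A curse-of-dimensionality-free numerical method for solution of certain HJB PDEs. *SIAM Journal on Control and Optimization*, 46, 2007.

[13] W. Zhang, A. Abate, J. Hu, M. P. Vitus. Exponential stabilization of discrete-time switched linear systems. *Automatica*, 45, 2009.

[14] P. Cardaliaguet. A differential game with two players and one target. *SIAM Journal on Control and Optimization*, 34, 1996.

[15] D. P. Bertsekas. Infinite-time reachability of state-space regions by using feedback control. *IEEE Transactions on Automatic Control*, 17, 1972.

[16] L. Fribourg, U. Kühne, R. Soulat. Finite controlled invariants for sampled switched systems. *Formal Methods in System Design*, 45, 2014.

[17] N. N. Krasovskii, A. I. Subbotin. *Game-Theoretical Control Problems*. Springer, 1988.

[18] A. Brunel, L. Sucheston. On B-convex Banach spaces. *Mathematical Systems Theory*, 7, 1974.

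[19] G. O. Berger, S. Sankaranarayanan. Learning fixed-complexity polyhedral Lyapunov functions from counterexamples. *IEEE Conference on Decision and Control*, 2022.

[20] R. E. Greenwood, A. M. Gleason. Combinatorial relations and chromatic graphs. *Canadian Journal of Mathematics*, 7, 1955.

[21] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
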